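# A Thresholding Approach to Selection Consistency for Confidence Region Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gunes and Bondell (2012) select variables by minimizing the adaptive LASSO penalty over a confidence region of level $1-\alpha_n$. Their main theorem states that, for a fixed number $p$ of predictors and under regularity conditions, this is selection consistent if $\alpha_n\to0$ and $n^{-1}\log\alpha_n\to0$. We give a short proof based on one deterministic fact. If a convex region contains the ball of radius $r$ about the initial estimate, then every coefficient whose initial estimate is at most $r/p$ in absolute value is set to zero. The proof of this fact is a single step along a line segment.

Under the classical likelihood conditions, the argument covers Wald regions and, with the convexity assumption of the original paper, likelihood regions. Without convexity it covers the connected component containing the consistent maximum likelihood estimate. It also gives the result for linear models, provided the variance estimate is bounded away from zero in probability. This proviso is automatic for identically distributed errors, and we show that it cannot simply be omitted.

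**Keywords:** Adaptive LASSO, Confidence region, Convexity, Hard thresholding, Selection consistency

## 1 Introduction

Penalized regression methods such as the LASSO (Tibshirani, 1996), SCAD (Fan and Li, 2001) and the adaptive LASSO (Zou, 2006) all need a tuning parameter. Gunes and Bondell (2012) replace it by a confidence level, and report the point of the confidence region with the smallest penalty. For the adaptive LASSO penalty, they show that the true model is recovered with probability tending to one when the level approaches one at a subexponential rate. Related results for Bayesian credible regions, with different weights, are due to Bondell and Reich (2012) for fixed dimension, Zhang and Bondell (2018) for growing dimension, and Yu and Dang (2026) for grouped predictors.

The usual proofs of selection consistency for adaptive penalties have two stages. One route finds the rate or limiting distribution of the penalized estimator, and then shows that a false selection would violate the optimality conditions (Zou, 2006; Wang and Leng, 2007). Another introduces the minimizer restricted to the true model, and compares it with the unrestricted one (Hermann and Holzmann, 2021; Yu and Dang, 2026). Results for a deterministic tuning parameter do not apply directly to confidence region tuning, because the Lagrange multiplier is random. Moreover, as Gunes and Bondell observe, their estimator need not be $\sqrt n$-consistent.

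Consider, however, the case of one predictor. The region is an interval $[\hat\beta-r,\hat\beta+r]$, and the variable is dropped exactly when $|\hat\beta|\le r$. This is hard thresholding, which is consistent if $r\to0$ and $\sqrt n\,r\to\infty$. We show that nearly the same description holds in any dimension. For a convex region lying between two balls centered at the initial estimate, the selected model lies between two hard thresholding models.

This approach has several advantages. First, it needs no Lagrange multiplier, optimality equations, restricted minimizer or limiting distribution. Second, the key lemma does not mention the true model, so each coefficient is handled separately and the null model is not a special case. Third, the lemma does not require an ellipsoid, so the same few lines serve for the Wald, likelihood and $F$ regions.

The link between the adaptive LASSO and thresholding is not new. It is exact for orthogonal designs (Zou, 2006), and van de Geer et al. (2010) compare the adaptive and thresholded LASSO in general. Amann and Schneider (2018, Lemma 1) give a deterministic bound on the difference between the adaptive LASSO and least squares, for given tuning parameters. Our step toward an interior point is a primal version of the classical device that bounds multipliers by means of a Slater point; see, for example, Nedić and Ozdaglar (2009). We have not seen our Lemma 1 stated elsewhere. The likelihood expansions and tail bounds that accompany it are standard.

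The original proofs and regularity conditions appear in an online supplement that we were unable to consult. The comparison above is therefore with the arguments cited there. We use the classical likelihood conditions, as in Fan and Li (2001), and state them in full.

Section 2 defines the regions and states the lemma. Section 3 gives the selection theorems, Section 4 treats the two-stage estimator, and Section 5 discusses the assumptions. The regularity conditions and proofs are in the Appendix.

## 2 Selection via Convex Regions

### 2.1 The approach

Given an initial estimate $\hat\beta\in\mathbb R^p$ and a region $R$, let

$$
\tilde\beta\in\arg\min_{\beta\in R}J(\beta),\qquad J(\beta)=\sum_{k=1}^p\frac{|\beta_k|}{|\hat\beta_k|},\tag{1}
$$

where $0/0=0$ and $x/0=\infty$ for $x>0$. Write $B(r)$ for the closed Euclidean ball of radius $r$ centered at $\hat\beta$.

**Lemma 1.** *Thresholding Property: Let $R$ be convex with $B(r)\subseteq R\subseteq B(\rho)$. Then every solution of (1) satisfies*

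$$
\{j:|\hat\beta_j|>\rho\}\ \subseteq\ \{j:\tilde\beta_j\ne0\}\ \subseteq\ \{j:|\hat\beta_j|>r/p\}.
$$

The first inclusion is immediate. For the second, note that each term of $J$ is at most one at $\hat\beta$. Moving toward $\hat\beta$ therefore raises the total penalty at rate less than $p$. If $|\hat\beta_j|\le r/p$, the region has room for an additional push along the $j$th axis, and this lowers the penalty at rate $p$ whenever $\tilde\beta_j\neq0$.

### 2.2 Linear Models

For $Y=X\beta^0+\varepsilon$, let $\hat\beta$ be the least squares estimate and $s^2=\|Y-X\hat\beta\|^2/(n-p)$. The region is

$$
R_n=\{\beta:(\beta-\hat\beta)^TX^TX(\beta-\hat\beta)\le s^2C_n\},\tag{2}
$$

where $C_n$ is $p$ times the upper $\alpha_n$ quantile of the $F_{p,n-p}$ distribution.

### 2.3 Generalized Linear and Other Likelihood Models

Let $V_i=(X_i,Y_i)$ have density $f(v,\beta)$, and put $\ell_n(\beta)=\sum_{i=1}^n\log f(V_i,\beta)$. Let $\hat\beta$ be the MLE, meaning as usual the consistent root of the likelihood equations. Let $\hat I$ be a consistent estimate of the Fisher information $I$ at the true value $\beta^0$. Examples are the observed information per observation, and the expected information at $\hat\beta$ when that is continuous in the parameter. The Wald and likelihood regions are

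$$
R_n=\{\beta:n(\beta-\hat\beta)^T\hat I(\beta-\hat\beta)\le C_n\},\tag{3}
$$

$$
R_n=\{\beta:D_n(\beta)\le C_n\},\qquad D_n(\beta)=2\{\ell_n(\hat\beta)-\ell_n(\beta)\}.\tag{4}
$$

Here $C_n$ is the upper $\alpha_n$ quantile of $\chi^2_\nu$, for any fixed $\nu\ge1$. The model may include unpenalized parameters, such as an intercept.

## 3 Asymptotic Selection Theory

Throughout, $p$ and $\beta^0$ are fixed, and $A=\{j:\beta^0_j\ne0\}$. We call selection *consistent* if, with probability tending to one, (1) has a solution and every solution has support $A$. Lemma 1 gives a criterion at once.

**Corollary 1.** *Suppose that $\hat\beta-\beta^0=O_p(n^{-1/2})$. Suppose also that, with probability tending to one, $R_n$ is compact and convex with $B(r_n)\subseteq R_n\subseteq B(\rho_n)$. If $\sqrt n\,r_n\to_p\infty$ and $\rho_n\to_p0$, then selection is consistent.*

The condition on the confidence level is

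$$
\alpha_n\to0,\qquad n^{-1}\log\alpha_n\to0.\tag{5}
$$

**Theorem 1.** *Consistency for Wald and Likelihood Regions: Let $V_1,\dots,V_n$ be i.i.d., and assume (5) and conditions (A1)–(A3) of the Appendix. Then selection is consistent for*

*(a) the Wald region (3);*

*(b) the likelihood region (4), when $-\ell_n$ is convex;*

*(c) the connected component of (4) containing $\hat\beta$, with no convexity assumption.*

*It is also consistent for the whole of (4), with no convexity assumption, if for every $\delta>0$ there is a $c>0$ such that*

$$
P\Big\{\sup_{\|\beta-\beta^0\|>\delta}\ell_n(\beta)\le\ell_n(\beta^0)-cn\Big\}\to1.\tag{6}
$$

Parts (a) and (b) are Theorem 1 of Gunes and Bondell (2012), who assume convexity of the function defining the region in their Section 2.1. The remaining statements come from the same proof. Condition (6) is the separation property behind the consistency theorem of Wald (1949).

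**Theorem 2.** *Consistency for Linear Models: Let the errors be independent of each other and of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$. Let $n^{-1}X^TX$ converge in probability to a fixed positive definite matrix. Assume (5) and $s^{-2}=O_p(1)$; the latter always holds if the errors are identically distributed. Then selection is consistent for the region (2).*

This differs from the printed Theorem 2 of Gunes and Bondell in two ways. We restore the factor $n^{-1}$ in the design condition, and we add the condition on $s^2$. Example 1 in the Appendix shows that the statement is false without the latter.

## 4 Estimation Accuracy

Let $\tilde\beta_{\rm Refit}$ be the MLE, or least squares estimate, in the selected model. Let $\hat\beta^{\rm or}$ be the same estimate in the true model $A$. Unpenalized parameters are kept in both fits, and are counted in $A$ in the next statement.

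**Theorem 3.** *Oracle Property of the Refitted Estimator: In each case of Theorems 1 and 2, $P(\tilde\beta_{\rm Refit}=\hat\beta^{\rm or})\to1$, so the two estimators share any limiting distribution. In the setting of Theorem 1,*

$$
\sqrt n\,(\tilde\beta_{\rm Refit}-\beta^0)_A\to_dN\big(0,(I_{AA})^{-1}\big).
$$

## 5 Discussion

Confidence region tuning selects a model lying between two hard thresholding models, both with thresholds of order $\sqrt{C_n/n}$. This explains the two halves of (5). The first raises the thresholds above the noise level $n^{-1/2}$, and the second sends them to zero.

The region enters only through its convexity and two radii, so its coverage probability plays no role. Corollary 1 applies equally to regions built around any other $\sqrt n$-consistent estimator. Convexity is used only to keep one line segment inside the region.

For likelihood regions, conditions (A1)–(A3) control the log-likelihood only near $\beta^0$. A statement about the whole region needs some global assumption, such as convexity or (6). Example 2 in the Appendix shows this.

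## Appendix

### A.1 Regularity Conditions

**(A1)** The densities $f(\cdot,\beta)$, $\beta\in\Omega$, have common support, and the model is identifiable. At $\beta^0$ the score has mean zero and covariance $I=-E\nabla^2\log f(V,\beta^0)$.

**(A2)** The matrix $I$ is finite and positive definite.

**(A3)** There is an open ball about $\beta^0$, contained in $\Omega$, on which $\log f(v,\cdot)$ is three times differentiable for almost every $v$. On this ball its third partial derivatives are bounded in absolute value by $M(v)$, where $EM(V)<\infty$.

### A.2 Proof of Lemma 1

The first inclusion follows from $|\tilde\beta_j-\hat\beta_j|\le\rho$.

For the second, note that $J(\tilde\beta)\le J(\hat\beta)\le p$. Hence $\tilde\beta_k=0$ whenever $\hat\beta_k=0$, and such coordinates remain zero in what follows.

Suppose that $|\hat\beta_j|\le r/p$ but $\tilde\beta_j\ne0$. Reversing the $j$th axis if necessary, take $\tilde\beta_j>0$. With $e_j$ the $j$th unit vector, the point $z=\hat\beta-p|\hat\beta_j|e_j$ lies in $B(r)$. Thus $\beta(t)=(1-t)\tilde\beta+tz$ lies in $R$ for $0\le t\le1$. For small $t>0$ we have $\beta_j(t)>0$, and so

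$$
\begin{aligned}
|\beta_j(t)|&\le(1-t)|\tilde\beta_j|+t|\hat\beta_j|-tp|\hat\beta_j|,\\
|\beta_k(t)|&\le(1-t)|\tilde\beta_k|+t|\hat\beta_k|\qquad(k\ne j).
\end{aligned}
$$

Divide each inequality by the corresponding nonzero $|\hat\beta_k|$ and add. Since $J(\tilde\beta)>0$,

$$
J(\beta(t))\le(1-t)J(\tilde\beta)+tp-tp<J(\tilde\beta).
$$

This contradicts the minimality of $\tilde\beta$. ∎

### A.3 Proof of Corollary 1

A solution exists because $R_n$ is compact and $J$ is lower semicontinuous. If $j\in A$, then $|\hat\beta_j|\to_p|\beta_j^0|>0$, so $P(|\hat\beta_j|>\rho_n)\to1$. If $j\notin A$, then $\hat\beta_j=O_p(n^{-1/2})$, so $P(|\hat\beta_j|\le r_n/p)\to1$. Apply Lemma 1. ∎

If there are unpenalized parameters, apply this to the projection of $R_n$ onto the penalized coordinates. Projection preserves compactness, convexity and both radii.

### A.4 Proof of Theorem 1

We check the hypotheses of Corollary 1. Statements about random quantities hold with probability tending to one.

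*The threshold.* Markov's inequality gives

$$
\alpha_n=P(\chi^2_\nu>C_n)\le e^{-C_n/4}Ee^{\chi^2_\nu/4}=2^{\nu/2}e^{-C_n/4}.
$$

Under (5), the first equality forces $C_n\to\infty$ and the inequality forces $C_n/n\to0$. Fix $0<a<b$ so that the eigenvalues of $I$ lie in $(a,b)$, and set

$$
r_n=\sqrt{C_n/(bn)},\qquad\rho_n=\sqrt{C_n/(an)}.
$$

Then $\sqrt n\,r_n\to\infty$ and $\rho_n\to0$.

*The MLE.* This step is classical. By (A3) and the law of large numbers, there is a constant $K$ such that, for small $\delta$,

$$
\sup_{\|\beta-\beta^0\|\le\delta}\|n^{-1}\nabla^2\ell_n(\beta)+I\|\le K\delta+o_p(1).
$$

Hence there is a fixed closed ball $U$ about $\beta^0$ on which the eigenvalues of $-n^{-1}\nabla^2\ell_n$ lie in $[a,b]$. The maximizer $\beta^*$ of $\ell_n$ on $U$ satisfies

$$
0\le\ell_n(\beta^*)-\ell_n(\beta^0)\le\|\nabla\ell_n(\beta^0)\|\,\|\beta^*-\beta^0\|-\tfrac12an\|\beta^*-\beta^0\|^2.
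$$

By (A1) and (A2), $\nabla\ell_n(\beta^0)=O_p(\sqrt n)$, so $\beta^*-\beta^0=O_p(n^{-1/2})$. Thus $\beta^*$ is interior to $U$, and by strict concavity it is the only root of the likelihood equations there. Therefore $\hat\beta=\beta^*$. In particular, $B(\rho_n)$ lies in the interior of $U$.

*The Wald region.* The eigenvalues of $\hat I$ lie in $[a,b]$. So (3) is an ellipsoid between $B(r_n)$ and $B(\rho_n)$, which proves (a).

*The likelihood region.* On $U$ the function $D_n$ is continuous and convex, and Taylor's theorem at $\hat\beta$ gives

$$
an\|\beta-\hat\beta\|^2\le D_n(\beta)\le bn\|\beta-\hat\beta\|^2.
$$

So $R_n\cap U$ is a compact convex set between $B(r_n)$ and $B(\rho_n)$, and Corollary 1 applies to it. It misses the boundary of $U$, and is therefore the connected component of $R_n$ containing $\hat\beta$. This proves (c).

If $-\ell_n$ is convex, then $R_n$ is connected, which proves (b). Under (6), we have $D_n\ge2cn>C_n$ outside $U$, so again $R_n=R_n\cap U$. ∎

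### A.5 Proof of Theorem 2

Put $m=n-p$, and let $S\sim\chi^2_p$ and $T\sim\chi^2_m$ be independent. Then $\alpha_n=P(S>C_nT/m)$. Markov's inequality gives $P(T\le2m)\ge1/2$, and also the upper bound in

$$
\tfrac12P(S>2C_n)\le\alpha_n\le Ee^{(S-C_nT/m)/4}=2^{p/2}\Big(1+\frac{C_n}{2m}\Big)^{-m/2}.\tag{7}
$$

So (5) again implies $C_n\to\infty$ and $C_n/n\to0$.

With probability tending to one, the eigenvalues of $n^{-1}X^TX$ lie in a fixed interval $[a,b]$ with $a>0$. On that event,

$$
E(\|\hat\beta-\beta^0\|^2\mid X)\le\frac{p\sigma^2}{an},\qquad E(s^2\mid X)=\sigma^2.
$$

Hence $\hat\beta-\beta^0=O_p(n^{-1/2})$ and $s=O_p(1)$. The ellipsoid (2) lies between the balls of radii $s\sqrt{C_n/(bn)}$ and $s\sqrt{C_n/(an)}$. Since also $s^{-1}=O_p(1)$, Corollary 1 applies.

Finally, $ms^2=\|\varepsilon\|^2-\|H\varepsilon\|^2$, where $H$ is the projection onto the columns of $X$ and $E\|H\varepsilon\|^2\le p\sigma^2$. For identically distributed errors, the law of large numbers then gives $s^2\to_p\sigma^2>0$. ∎

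### A.6 Proof of Theorem 3

The two estimators coincide whenever the selected model is $A$. In the setting of Theorem 1, the submodel on $A$ satisfies (A1)–(A3) with information $I_{AA}$. By the MLE step of A.4, $\hat\beta^{\rm or}$ is a consistent root of its likelihood equations, and expanding these equations gives

$$
n^{-1/2}\nabla_A\ell_n(\beta^0)=\{I_{AA}+o_p(1)\}\sqrt n\,(\hat\beta^{\rm or}-\beta^0)_A.
$$

The left side converges in distribution to $N(0,I_{AA})$ by the central limit theorem, and the result follows. ∎

### A.7 Two Examples on the Assumptions

Neither example is used in the proofs above.

*Example 1: Theorem 2 fails without the condition on $s^2$.* Take $p=1$, $\beta^0=0$, $x_i=(-1)^i$ and $d_i=i^{-2/3}$. Let $\varepsilon_i=x_i\eta_i$, where the independent variables $\eta_i$ equal $d_i$ with probability $1/(1+d_i^2)$, and $-1/d_i$ otherwise. The errors have mean zero and variance one.

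Since $\sum d_i^2<\infty$, the event that $\eta_i=d_i$ for all $i$ has positive probability. On this event $\hat\beta\ge n^{-2/3}$ and $s^2=O(1/n)$, so $n\hat\beta^2/s^2$ is at least a constant multiple of $n^{2/3}$. For $\alpha_n=1/n$, (7) gives $C_n=O(\log n)$. On the same event, therefore, $0\notin R_n$ for all large $n$, and the irrelevant variable is selected.

*Example 2: Local conditions do not suffice for the whole likelihood region.* Let

$$
\Omega=(2,\infty)^2\cup\{(1-u,0):0<u\le1\},\qquad\beta^0=(3,3).
$$

Let $V$ be trivariate normal with identity covariance. Its mean is $(\beta_1,\beta_2,0)$ on the quadrant, and $(3+u,3,u^2)$ at the point $(1-u,0)$. Conditions (A1)–(A3) hold, and $\hat\beta=(\bar V_1,\bar V_2)$. With $\xi=\bar V-(3,3,0)$,

$$
n^{-1}D_n(1-u,0)=(u-\xi_1)^2+\xi_2^2+u^4-2u^2\xi_3.
$$

Since $u^2\le2(u-\xi_1)^2+2\xi_1^2$, this is at least $\xi_2^2-4|\xi_3|\xi_1^2$ when $|\xi_3|\le1/4$. So $\hat\beta$ is the global MLE with probability tending to one.

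However, $D_n(1-n^{-1/2},0)=O_p(1)$. Under (5), this point lies in (4) with probability tending to one, and its penalty tends to $1/3$. Every point of the quadrant has penalty at least $4/3+o_p(1)$. Hence any minimizer over the whole region lies on the segment, and omits the second variable.
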